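# Probability propagation rules for syllogisms of every figure and every length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfeifer and Sanfilippo gave the coherent bounds on the conclusion of a two-premise syllogism of Figure I, II, or III, in terms of the probabilities of the premises and of an existential import. We treat all $2^{n-1}$ figures with $n\geq 3$ logically independent terms, with the import placed on any one subject term. In each case we describe the coherent assessments in closed form. This yields exact propagation rules for precise premises and, when the import is a lower bound, for interval-valued premises. The three known rules are sections of a single region, and the rules for Figure IV are further special cases. We also prove that a categorical argument with finitely many consistent premises is traditionally valid if and only if it is probabilistically valid under the import on some subject term. For polysyllogisms this term is unique. Finally, we prove that no single assumption of the form $p(E|F)>0$ validates all traditionally valid syllogisms of Figure IV.

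## 1. Motivation and outline.

Traditional logic did not stop at the three figures of the *Analytica Priora*. It added a fourth figure, and it studied *polysyllogisms* (sorites), in which a chain of middle terms connects the subject with the predicate. Their deductive theory is well understood [9, 13]. We ask how uncertainty propagates through these arguments.

We work in the coherence-based semantics of Gilio, Pfeifer, and Sanfilippo [6, 12], in which a sentence with subject $S$ and predicate $P$ constrains $p(P|S)$. Conditioning events may have probability zero, so the premises of a syllogism need the support of an existential import. This is the assumption that $t=p(W|H)$ is positive, where $W$ is the subject of the minor premise and $H$ is the disjunction of all subjects. The exact bounds on the conclusion, as functions of $t$ and of the two premise probabilities, were found for Figure I in [6] and for Figures II and III by Pfeifer and Sanfilippo; see [12, Theorems 5–10]. Related rules for premises of probability one appear in [5].

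Two problems are left open in [12]. The first is whether the three propagation rules can be reduced to each other. The second is the analysis of Figure IV, for which the authors expect that no single import suffices. They base this on preliminary work which we have not seen, so we claim no priority for the validity of individual moods of that figure.

Chains have also been studied with other data. The quantified syllogism rule [1] and the conditional constraint trees of T. Lukasiewicz [8] use both $p(B|A)$ and $p(A|B)$ on every link. In our setting each link carries one conditional probability, and the only further datum is $t$. Arguments with many generalized quantifiers are translated into optimization problems in [10], whereas we seek formulas.

Our main result, Theorem 3, describes the coherent assessments for every figure on $n\geq3$ logically independent terms, every choice of the subject $W$, and every $t\in[0,1]$. The rules of [6, 12] are three of its instances with $n=3$. The method is to treat premises and conclusion alike, as the arrows of a cycle. For categorical sentences this point of view is the classical method of antilogisms (see [13]).

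Sections 2 and 3 set up the framework. Section 4 contains the main theorem, the propagation rules, and the comparison with traditional validity. Section 5 treats Figure IV. Section 6 reduces the rules of Figures I–III to one, and Section 7 deals with generalized quantifiers. Section 8 states the limits of the results.

## 2. Preliminary notions and results on coherence.

We write $AB$ for $A\wedge B$ and $\overline A$ for the negation of $A$. The *constituents* of finitely many events are the atoms of the algebra which they generate. All assessed values lie in $[0,1]$. We use de Finetti's notion of coherence (see [3]) through the following criterion of Gilio [4]; see also [12, Theorem 1].

**Theorem 1.** *An assessment $(p_1,\dots,p_m)$ on $(E_1|H_1,\dots,E_m|H_m)$ is coherent if and only if, for every nonempty $J\subseteq\{1,\dots,m\}$, there is a probability $\mu$ on the constituents such that*
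$$\mu\Big(\bigvee_{j\in J}H_j\Big)=1,\qquad \mu(E_jH_j)=p_j\,\mu(H_j)\quad(j\in J).$$

The coherent extensions of a coherent assessment to one more conditional event form a nonempty closed interval $[z',z'']$ (see [2]). An *imprecise assessment* is a set of precise ones. It is *g-coherent* if it has a coherent element. We denote by $\Sigma$ the union of the intervals $[z',z'']$ over its coherent elements.

## 3. Validity and existential import.

*Terms* are logically independent events. The sentences *Every $A$ is $B$*, *No $A$ is $B$*, *Some $A$ is $B$*, and *Some $A$ is not $B$* have distinct terms $A,B$. They are interpreted by $p(B|A)=1$, $p(B|A)=0$, $p(B|A)>0$, and $p(B|A)<1$, respectively. The first two are *universal* and the last two are *particular*.

Following [12], an inference with conclusion $p(P|S)\in\mathcal I$ is *valid* if its premises are g-coherent and $\Sigma\subseteq\mathcal I$. It is *s-valid* if, in addition, $\Sigma=\mathcal I$.

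We draw $B|A$ as an arrow $A\to B$, with *subject* $A$ and *predicate* $B$. A *network* is a finite nonempty set of arrows, and $H$ denotes the disjunction of its subjects.

**Definition 1.** A *figure* with $n\geq3$ terms $S=T_1,T_2,\dots,T_n=P$ consists of the conclusion $S\to P$ and of $n-1$ premises, where the $i$-th premise is either $T_i\to T_{i+1}$ or $T_{i+1}\to T_i$. A *polysyllogism* is obtained by placing a categorical sentence on each arrow.

Thus a figure is a cycle with oriented edges. A term is a *source* if it is a subject twice, and a *sink* if it is a predicate twice. Sources and sinks alternate around the cycle, so they are equal in number.

**Definition 2.** For a subject $W$ of a network, the *import on $W$* is the assumption $p(W|H)>0$. We write $t=p(W|H)$.

Each of Figures I, II, and III has exactly one source, namely $S$, $S$, and $M$, respectively. The import used in [12] is the import on this source. Figure IV has no source.

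Given an assessment on a network, a *solution* is a probability $\mu$ on the constituents such that
$$\mu(AB)=p(B|A)\,\mu(A)\quad\text{for every arrow }A\to B.$$
Mixtures of solutions are solutions. By logical independence, we may specify $\mu$ by representing the terms as subsets of $[0,1]$ with Lebesgue measure.

Call a subject $D$ *terminal* if none of its predicates is a subject. For such a $D$, let $\mu_D$ make $D$ true, make its predicates independent with the assessed probabilities, and make all other terms false. Then $\mu_D$ is a solution, and it gives probability zero to every subject other than $D$. In a network without directed cycles, every subject is terminal or leads along arrows to a terminal subject.

**Proposition 1.** *Suppose that no proper subset of a network contains a directed cycle. An assessment on the network, together with $p(W|H)=t$, is coherent if and only if it has a solution with $\mu(H)=1$ and $\mu(W)=t$. In particular, for fixed values on the arrows, the coherent values of $t$ form a convex set.*

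*Proof.* Necessity is Theorem 1 applied to the whole family. Conversely, such a $\mu$ meets the condition of Theorem 1 for every subfamily which contains $W|H$ or contains all the arrows. Any other nonempty subfamily is a network without directed cycles. It has a terminal subject $D$ of its own, and the corresponding $\mu_D$ meets the condition. Convexity follows by taking mixtures. ∎

Proposition 1 applies to every figure.

## 4. Figures of arbitrary length.

We first study directed paths, and then assemble them into figures. A *route* is a path $A_0\to A_1\to\dots\to A_r$ with $r\geq1$. For its values $x=(x_1,\dots,x_r)$, where $x_j=p(A_j|A_{j-1})$, we put
$$\varphi(x)=x_1x_2\cdots x_r,\qquad \psi(x)=x_2\cdots x_r,\qquad \bar x=(x_1,\dots,x_{r-1},1-x_r).$$
Empty products equal $1$. The vector $\bar x$ gives the values of the route when $A_r$ is replaced by its negation.

### 4.1. Coherence along routes.

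**Proposition 2.** *Let $A_0,\dots,A_r$ be any events, and let $\mu$ be a probability with $\mu(A_{j-1}A_j)=x_j\mu(A_{j-1})$ for all $j$. Then*
$$\mu(A_r)\geq\varphi(x)\,\mu(A_0)+\psi(x)\,\mu\big(\overline{A_0}\wedge(A_1\vee\dots\vee A_r)\big).\tag{1}$$

*Proof.* Iterating the identity $\mu(A_j)=x_j\mu(A_{j-1})+\mu(\overline{A_{j-1}}A_j)$ gives
$$\mu(A_r)=\varphi(x)\mu(A_0)+\sum_{j=1}^r x_{j+1}\cdots x_r\;\mu(\overline{A_{j-1}}A_j).$$
Every coefficient in the sum is at least $\psi(x)$. The events $\overline{A_{j-1}}A_j$ cover $\overline{A_0}\wedge(A_1\vee\dots\vee A_r)$, as one sees by taking the first true $A_j$. ∎

The next result shows that (1), applied to the last term and to its negation, captures everything that a route says about its endpoints.

**Proposition 3.** *Consider a route through distinct terms from $W$ to $K$, with values $x$. Let $\nu$ be a probability on the algebra generated by $W$ and $K$, and put $t=\nu(W)$, $\alpha=\nu(WK)$, $\beta=\nu(\overline WK)$. Then $\nu$ extends to a solution for the route if and only if $L_x(\beta)\leq\alpha\leq U_x(\beta)$, where*
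$$L_x(\beta)=t\varphi(x)-\beta\,(1-\psi(x)),\qquad U_x(\beta)=t-t\varphi(\bar x)+(1-t-\beta)(1-\psi(\bar x)).$$

*Proof.* The two conditions can be rewritten as
$$\nu(K)\geq t\varphi(x)+\psi(x)\,\nu(\overline WK),\qquad \nu(\overline K)\geq t\varphi(\bar x)+\psi(\bar x)\,\nu(\overline W\,\overline K).\tag{2}$$
They are necessary by Proposition 2. For $r=1$ they say that $\alpha=tx_1$, so they are also sufficient.

Let $r\geq2$. Consider the extensions $\mu$ of $\nu$ which satisfy the equations of the first $r-1$ arrows. They form a convex set, on which we need a zero of the affine function
$$d(\mu)=\mu(A_{r-1}K)-x_r\,\mu(A_{r-1}).$$

Represent $W$ and $K$ in $[0,1]$. Choose $B\subseteq W$ of measure $tx_1$, with as much of it inside $K$ as possible, and put $A_1=B\vee\overline WK$. For $2\leq j\leq r-1$, choose $A_j\subseteq A_{j-1}$ of measure $x_j\mu(A_{j-1})$, again with as much of it inside $K$ as possible. The first $r-1$ equations hold, and by induction on $j\leq r-1$,
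$$\mu(A_j)=(tx_1+\beta)\,x_2\cdots x_j,\qquad \mu(A_jK)=\min\{\mu(A_j),\nu(K)\}.$$
The number $x_r\mu(A_{r-1})=t\varphi(x)+\beta\psi(x)$ is at most $\mu(A_{r-1})$, and by (2) it is at most $\nu(K)$. Hence $d(\mu)\geq0$.

Replacing $K$ by $\overline K$ and $x$ by $\bar x$ changes the sign of $d$. The same construction therefore gives an extension with $d\leq0$. A mixture of the two extensions has $d=0$. ∎

We can now combine any number of routes which have the same endpoints.

**Theorem 2.** *Let a network consist of $k\geq2$ distinct routes from $W$ to $K\neq W$, with no repetition of terms other than their common endpoints. Let their values be $x^1,\dots,x^k$. Together with $p(W|H)=t$, these values are coherent if and only if there is $\beta\in[0,1-t]$ such that, for all $i$ and $j$,*
$$t\big(\varphi(x^i)+\varphi(\bar x^j)\big)+\beta\,\psi(x^i)+(1-t-\beta)\,\psi(\bar x^j)\leq1.\tag{3}$$

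*Proof.* Inequality (3) says that $L_{x^i}(\beta)\leq U_{x^j}(\beta)$. Necessity follows from Propositions 1 and 3.

Conversely, suppose that (3) holds, and put $\alpha=\max\{0,\max_iL_{x^i}(\beta)\}$. Since $L_{x^i}(\beta)\leq t$ and $U_{x^j}(\beta)\geq0$, we have $\alpha\in[0,t]$ and $L_{x^i}(\beta)\leq\alpha\leq U_{x^i}(\beta)$ for every $i$. By Proposition 3, the probability $\nu$ determined by $t,\alpha,\beta$ extends along each route. Join these extensions by making the routes conditionally independent given the truth values of $W$ and $K$ (a standard device, used for trees in [8]). This gives a solution $\mu$ with $\mu(W)=t$.

It remains to arrange that $H$ has probability one. Some route has at least two arrows, and its last subject $D\neq W$ is terminal. The equations of the arrows are homogeneous and concern only events inside $H$. Hence
$$\mu'(\cdot)=\mu(\cdot\wedge H)+\mu(\overline H)\,\mu_D(\cdot)$$
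is a solution with $\mu'(H)=1$ and $\mu'(W)=t$. Proposition 1 completes the proof. ∎

### 4.2. Coherence and probability propagation in arbitrary figures.

For two vectors $u$ and $v$ we define
$$G_t(u,v)=t\big(\varphi(u)+\varphi(v)\big)+(1-t)\min\{\psi(u),\psi(v)\}.$$

**Theorem 3 (Main theorem).** *Consider a figure with $n\geq3$ logically independent terms and a subject $W$. Assign values in $[0,1]$ to all $n$ arrows, and the value $t\in[0,1]$ to $W|H$.*

**(a)** *Suppose that $W$ is the only source. The figure then consists of two routes from $W$ to the sink, with values $x=(x_1,\dots,x_r)$ and $y=(y_1,\dots,y_s)$. The assessment is coherent if and only if*
$$G_t(x,\bar y)\leq1\qquad\text{and}\qquad G_t(\bar x,y)\leq1.\tag{4}$$

**(b)** *Suppose that there is no source. The figure is then a route $W=A_0\to\dots\to A_n=W$, with values $x_1,\dots,x_n$. Put $a=1-t+tx_1$. The assessment is coherent if and only if*
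$$a\,x_2\cdots x_{n-1}(1-x_n)\leq1-t\tag{5}$$
*and*
$$\big(1-a(1-x_2)\big)\,x_3\cdots x_n\leq t.\tag{6}$$

**(c)** *Suppose that the figure consists of a route from $Q$ to $W$ with values $x$, an arrow $W\to K$ with value $\gamma$, and an arrow $Q\to K$ with value $\eta$. The assessment is coherent if and only if either $t\geq\psi(x)$, or $\varphi(x)\leq t<\psi(x)$ and*
$$(1-\gamma)t+\eta q\leq1,\qquad \gamma t+(1-\eta)q\leq1\tag{7}$$
*hold for $q=\dfrac{\psi(x)-t}{\psi(x)-\varphi(x)}$.*

**(d)** *In all remaining cases, every assessment is coherent.*

*Proof.* We use Proposition 1 throughout.

*Case (a).* Apply Theorem 2 with $k=2$. If the last entry of $x^i$ is at most the last entry of $x^j$, then $\varphi(x^i)+\varphi(\bar x^j)\leq1$, and (3) holds for every $\beta$. So the two inequalities with $i=j$ always hold, and so does at least one of the other two. A common $\beta$ therefore exists if and only if each inequality with $i\neq j$ can be satisfied separately. The minima of their left sides over $\beta\in[0,1-t]$ are $G_t(x,\bar y)$ and $G_t(\bar x,y)$.

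*Case (b), necessity.* Let $\mu$ be a solution with $\mu(H)=1$ and $\mu(W)=t$. Applying (1) to $A_0,\dots,A_{n-1},\overline W$ gives
$$1-t\geq t\varphi(\bar x)+(1-t)\psi(\bar x)=a\,\psi(\bar x),$$
which is (5). Next apply (1) to $A_1,\dots,A_n$, whose disjunction is $H$. With $m=\mu(A_1)$ we obtain
$$t\geq\big(1-m(1-x_2)\big)\,x_3\cdots x_n.$$
Since $m\leq\mu(WA_1)+\mu(\overline W)=a$, inequality (6) follows.

*Case (b), sufficiency.* Fix $x$. Let $f(t)$ and $g(t)$ be the right side minus the left side of (5) and (6), respectively. Both functions are affine in $t$, with $f(1)\leq0$ and $g(0)\leq0$. We show that every zero of $f$ or $g$ in $[0,1]$ is a coherent value of $t$.

In both constructions we take $W=[0,t]$ and $A_1=[1-a,1]$. Then $\mu(WA_1)=tx_1$ and $\mu(H)=1$.

- Suppose that $f(t)=0$. For $2\leq j\leq n-1$, put $A_j=[1-ax_2\cdots x_j,\,1]$. These intervals are nested, so the equations of arrows $2,\dots,n-1$ hold. From $(1-x_n)\mu(A_{n-1})=1-t$ we get $A_{n-1}\supseteq\overline W$. Hence $\mu(A_{n-1}\overline W)=(1-x_n)\mu(A_{n-1})$, which is the last equation.
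- Suppose that $g(t)=0$. For $2\leq j\leq n$, put $A_j=[0,\,(1-a(1-x_2))x_3\cdots x_j]$. Then $A_n=W$, as required, and $\mu(A_1A_2)=ax_2$. The remaining equations hold because the intervals are nested.

Now suppose that $f(t)\geq0$ and $g(t)\geq0$. Then $g$ has a zero in $[0,t]$ and $f$ has a zero in $[t,1]$. By convexity, $t$ is coherent.

*Case (c), necessity.* Given a solution with $\mu(H)=1$ and $\mu(W)=t$, put $q=\mu(Q)$. The subjects are exactly the terms of the route, so (1) gives
$$t\geq q\varphi(x)+(1-q)\psi(x).$$
The events $W\overline K$ and $QK$ are incompatible, and so are $WK$ and $Q\overline K$. Thus (7) holds for this $q$. If $t<\psi(x)$, the displayed inequality forces $t\geq\varphi(x)$ and $q\geq(\psi(x)-t)/(\psi(x)-\varphi(x))$. Decreasing $q$ preserves (7).

*Case (c), sufficiency.* Suppose first that $t=q\varphi(x)+(1-q)\psi(x)$ for some $q\in[0,1]$ which satisfies (7). Take $Q=[0,q]$, and represent the $j$-th term after $Q$ on the route by $[1-(1-q+qx_1)x_2\cdots x_j,\,1]$. The equations of the route hold, $\mu(H)=1$, and $W=[1-t,1]$.

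If $q+t\leq1$, then $Q$ and $W$ overlap in a null set, and $K$ can be chosen separately inside each of them. Otherwise $QW$, $Q\overline W$, and $\overline QW$ have measures $q+t-1$, $1-t$, and $1-q$. We can give $K$ the measures $\kappa$, $\eta q-\kappa$, and $\gamma t-\kappa$ inside these three sets, provided that
$$\max\{0,\ \eta q+t-1,\ \gamma t+q-1\}\leq\kappa\leq\min\{q+t-1,\ \eta q,\ \gamma t\}.$$
Of the nine comparisons needed for such a $\kappa$ to exist, two are (7) and the others are immediate.

This settles the range $\varphi(x)\leq t<\psi(x)$ and, with $q=0$, the value $t=\psi(x)$. Since $W$ is terminal, $\mu_W$ shows that $t=1$ is coherent. Convexity gives all of $[\psi(x),1]$.

*Case (d).* By convexity it suffices to realize $t=1$ and $t=0$. The figure has a source different from $W$. Hence the arrows reachable from $W$ form either one route ending at a sink, or two such routes which share only $W$. Take $W=[0,1]$. On a route with values $x$, represent the $j$-th term after $W$ by $[0,x_1\cdots x_j]$. Make all other terms empty. This is a solution with $t=1$.

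If there is a terminal subject $D\neq W$, then $\mu_D$ realizes $t=0$. Suppose that there is none. Then every other subject leads to $W$. A subject has at most one incoming arrow, so all subjects lie on a single route from a source $Q\neq W$ to $W$. Thus there is only one source and one sink $K$, and the two remaining arrows are $Q\to K$ and $W\to K$. This is case (c), contrary to assumption. ∎

A propagation rule is obtained by solving these conditions for the value $z$ of the conclusion. In case (b), both inequalities are linear in $z$, whatever its position. For case (a) we introduce the following quantities, which do not depend on $u_i$:
$$b_1(u,v)=\min\left\{1,\ \frac{1-t\varphi(v)-(1-t)\min\{\psi(u),\psi(v)\}}{t\,\psi(u)}\right\}$$
for $i=1$, and
$$b_i(u,v)=\min\left\{1,\ \max\left\{\frac{1-t\varphi(v)}{(1-t+tu_1)\,\pi_i},\ \frac{1-t\varphi(v)-(1-t)\psi(v)}{t\,u_1\,\pi_i}\right\}\right\}$$
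for $i\geq2$, where $\pi_i=\prod_{j\neq1,i}u_j$. In these two formulas a fraction with denominator zero is read as $+\infty$.

**Theorem 4.** *In case (a), let the conclusion be the $i$-th arrow of the route with values $x$. Every assessment on the premises and on $W|H$ is coherent. Its coherent extensions to the conclusion form the interval*
$$[z',z'']=\begin{cases}\big[\,0,\ \min\{b_i(x,\bar y),\,b_i(\bar x,y)\}\,\big],& i<r,\\[4pt] \big[\,1-b_r(\bar x,y),\ b_r(x,\bar y)\,\big],& i=r.\end{cases}$$

*Proof.* As a function of $u_1$, the quantity $G_t(u,v)$ is affine with slope $t\psi(u)$. For $i\geq2$ it is the minimum of
$$(1-t+tu_1)\pi_iu_i+t\varphi(v)\qquad\text{and}\qquad tu_1\pi_iu_i+t\varphi(v)+(1-t)\psi(v).$$
All numerators in the definition of $b_i$ are nonnegative. Hence $G_t(u,v)\leq1$ if and only if $u_i\leq b_i(u,v)$. The $i$-th entry of $\bar x$ is $z$ when $i<r$, and $1-z$ when $i=r$, so (4) gives the stated interval. It is nonempty, since it contains $0$ when $i<r$ and $y_s$ when $i=r$. ∎

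**Example 1.** Let the premises form a route from $S$ to $P$ with values $x$, and let $W=S$ and $t>0$. Then
$$z'=\max\Big\{0,\ \varphi(x)-\frac{1-t}{t}\big(1-\psi(x)\big)\Big\},\qquad z''=\min\Big\{1,\ 1-\varphi(\bar x)+\frac{1-t}{t}\big(1-\psi(\bar x)\big)\Big\}.\tag{8}$$
For two premises this is the rule of Figure I from [6].

We now turn to interval-valued assessments. By the *factors* of an inequality in (4) we mean the entries of its two vectors. The factors of (5) are the entries of $\bar x$.

**Theorem 5.** *Assign a nonempty closed subinterval of $[0,1]$ to each arrow of a figure, and assume $p(W|H)\geq t$, where $t\in[0,1]$.*

- *In case (a), this assessment is g-coherent if and only if each inequality in (4) holds when its factors take their least admissible values.*
- *In case (b), it is g-coherent if and only if (5) holds when its factors take their least admissible values.*
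- *In cases (c) and (d), it is always g-coherent.*

*Proof.* The difference between the left and the right side of each inequality in (4) and (5) is nondecreasing in the factors. It is also affine in $t$ and nonpositive at $t=0$. So the inequality survives when the factors and $t$ are decreased. This proves necessity.

For sufficiency in case (a), give every arrow other than the two final ones its lower endpoint. If the intervals for $x_r$ and $y_s$ meet, choose $x_r=y_s$; both inequalities in (4) then hold. Otherwise we may assume, by symmetry, that the interval for $x_r$ lies above that for $y_s$. Choose the least $x_r$ and the greatest $y_s$. Then $G_t(x,\bar y)\leq1$ by hypothesis, and $G_t(\bar x,y)\leq1$ because $\varphi(\bar x)+\varphi(y)\leq1$.

In case (b), choose the least factors. Then $f(t)\geq0\geq f(1)$, so $f$ has a zero in $[t,1]$. We showed above that such a zero is a coherent value of $p(W|H)$. In cases (c) and (d), the value $p(W|H)=1$ is always coherent. ∎

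To compute $\Sigma$, assign the interval $[z,z]$ to the conclusion. In case (a), $\Sigma$ is given by Theorem 4, with each $b_i$ evaluated at the least factors. In case (b), it is obtained from (5) alone. In cases (c) and (d), $\Sigma=[0,1]$.

### 4.3. Traditionally valid arguments.

We say that a precise assessment on the arrows of a figure is *excluded by $W$* if it is not coherent with any $t>0$.

**Proposition 4.** *An assessment is excluded by $W$ if and only if one of the following holds.*

1. *We are in case (a) and, for $(u,v)=(x,\bar y)$ or $(u,v)=(\bar x,y)$, we have $\psi(u)=\psi(v)=1$ and $u_1+v_1>1$.*
2. *We are in case (b), with $x_1>0$, $x_2=\dots=x_{n-1}=1$, and $x_n=0$.*

*Proof.* By Theorem 5, only (4) and (5) matter. If $\min\{\psi(u),\psi(v)\}<1$, then $G_t(u,v)<1$ for all small $t$. Otherwise $G_t(u,v)=1+t(u_1+v_1-1)$. Similarly, (5) holds for all small $t$ if $\psi(\bar x)<1$, and otherwise it reads $tx_1\leq0$. ∎

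A *model* of a set of categorical sentences is an interpretation of the terms by nonempty sets which makes the sentences true. An argument is *traditionally valid* if its conclusion is true in all models of its premises. The next result is not restricted to figures. Its proof uses the usual canonical model of the syllogistic.

**Theorem 6.** *Let $\Gamma$ be a finite set of categorical sentences which has a model, and let $\sigma$ be a categorical sentence. Let $H$ be the disjunction of all their subjects. The argument from $\Gamma$ to $\sigma$ is traditionally valid if and only if it is valid under the import on some subject $W$. The premises of a polysyllogism always have a model, and for a traditionally valid polysyllogism $W$ is unique.*

*Proof.* Let $\Delta$ consist of $\Gamma$ and the contradictory of $\sigma$.

Any model can be made finite by identifying individuals which belong to the same terms. The uniform distribution on a finite model gives positive probability to every term. Its conditional probabilities are coherent, and they satisfy all sentences true in the model and all imports. Hence $\Gamma$ is g-coherent with any import. Moreover, if $\Delta$ has a model, no import validates the argument.

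Suppose that $\Delta$ has no model. Call a constituent *admissible* if it is not a counterexample to any universal sentence of $\Delta$. Interpret each term by the set of admissible constituents on which it is true. The universal sentences then hold, but we do not have a model. So one of two things happens:

- some term $W$ is false on all admissible constituents;
- some particular sentence of $\Delta$, with subject $W$, is witnessed by no admissible constituent.

In the first case, too, $W$ is a subject, since otherwise the constituent on which only $W$ is true would be admissible.

Take any assessment satisfying $\Delta$ and any solution $\mu$. The equations of the universal sentences imply that $\mu$ is concentrated on admissible constituents. If $\mu(W)>0$, then $W$ and the witnessing event of each particular sentence with subject $W$ have positive probability, which is impossible. Thus $\mu(W)=0$. By Theorem 1, no coherent assessment satisfies both $\Delta$ and $p(W|H)>0$. So the import on $W$ validates the argument.

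If the premises of a polysyllogism had no model, the same reasoning would give a subject $W$ which is null in all their solutions. But the premises form a path, and the nested intervals of case (d) give a solution with $\mu(W)=1$.

For uniqueness, fix a precise assessment satisfying the constraints of $\Delta$. Every validating $W$ excludes it. By Proposition 4, $W$ is the only source or, if there is no source, the predicate of the only arrow with value $0$. ∎

**Remark 1.** Proposition 4 can be checked against the classical count of valid moods. In case 1 there are $n-1$ choices for the length of the route which ends in a negative sentence. There are three choices of quantity for the two sentences with subject $W$, since they cannot both be particular. Case 2 gives two further sets $\Delta$. Any of the $n$ sentences may be the contradictory of the conclusion. This yields $n(3n-1)$ valid moods, the number found by Meredith [9].

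## 5. Figure IV.

In this section $H=S\vee M\vee P$, and we write
$$x=p(M|P),\qquad y=p(S|M),\qquad z=p(P|S).$$
The arrows form the directed cycle $P\to M\to S\to P$, so case (b) applies to each of the three terms.

### 5.1. Coherence and probability propagation in Figure IV.

**Theorem 7.** *Let $(x,y,t)$ be a coherent assessment on $(M|P,\,S|M,\,W|H)$. An extension $z\in[0,1]$ is coherent if and only if it satisfies the bounds in the row of $W$ below. A bound whose denominator vanishes is omitted.*

| $W$ | Lower bound | Upper bounds |
|---|---|---|
| $P$ | $1-\dfrac{1-t}{y(1-t+tx)}$ | $\dfrac{t}{1-(1-y)(1-t+tx)}$ |
| $M$ | $0$ | $\dfrac{1-t}{(1-x)(1-t+ty)}$ and $\dfrac{t(1-x+xy)}{x(1-t+ty)}$ |
| $S$ | $1-\dfrac{t-xy}{ty(1-x)}$ | $\dfrac{(1-t)(1-x+xy)}{tx(1-y)}$ |

*Proof.* In (5) and (6), take $(x_1,x_2,x_3)$ to be $(x,y,z)$, $(y,z,x)$, and $(z,x,y)$, respectively, and solve for $z$. A denominator vanishes exactly when the corresponding inequality does not depend on $z$. That inequality then holds, because some coherent extension exists. ∎

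### 5.2. Traditionally valid syllogisms of Figure IV.

In each of the following cases we substitute the premises into (5) and (6), with $t>0$.

**Bramantip** (*Every $P$ is $M$, every $M$ is $S$, therefore some $S$ is $P$*). Take $W=P$ and $x=y=1$. The only coherent value is $z=t$. Hence $\Sigma=(0,1]$, and the inference is s-valid.

**Dimaris** (*Some $P$ is $M$, every $M$ is $S$, therefore some $S$ is $P$*). Take $W=P$, $x>0$, and $y=1$. Then $z\geq tx/(1-t+tx)>0$. The value $x=1$ already gives all of $(0,1]$, so the inference is s-valid.

**Fesapo** (*No $P$ is $M$, every $M$ is $S$, therefore some $S$ is not $P$*). Take $W=M$, $x=0$, and $y=1$. The coherent values form $[0,1-t]$. Hence $\Sigma=[0,1)$, and the inference is s-valid.

**Fresison** (*No $P$ is $M$, some $M$ is $S$, therefore some $S$ is not $P$*). Take $W=M$, $x=0$, and $y>0$. Then $z\leq(1-t)/(1-t+ty)<1$. The value $y=1$ already gives all of $[0,1)$, so the inference is s-valid.

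**Camenes and Camenop** (*Every $P$ is $M$, no $M$ is $S$, therefore no $S$ is $P$*, respectively *some $S$ is not $P$*). Take $W=S$, $x=1$, and $y=0$. Then $\Sigma=\{0\}$. Camenes is s-valid, and Camenop is valid but not s-valid.

By the uniqueness in Theorem 6, none of the three terms serves for all six syllogisms. We now prove that no other conditional event does either, which confirms the expectation expressed in [12].

**Theorem 8.** *There are no events $E$ and $F\neq\bot$ such that the added premise $p(E|F)>0$ makes each of Bramantip, Fesapo, and Camenop valid. The events $E$ and $F$ need not be built from $S$, $M$, and $P$.*

*Proof.* We use ranked models in the style of [7]. Order the constituents of $S,M,P,E,F$ linearly. Put $p(B|A)=1$ if the first constituent inside $A$ lies in $B$, and $p(B|A)=0$ otherwise. This assessment is coherent: in Theorem 1, take the point mass at the first constituent inside $\bigvee_{j\in J}H_j$.

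Let $(X,Y,Z)$ be one of $(P,M,S)$, $(M,S,P)$, and $(S,P,M)$. Call an order *refuting* if it begins with a constituent inside $\overline XZ$ followed by one inside $XYZ$. We also allow these two to be preceded by one constituent inside $\overline H$. Such an order gives
$$p(Y|X)=1,\qquad p(Z|Y)=1,\qquad p(X|Z)=0.$$
For the three choices of $(X,Y,Z)$, this satisfies the premises and violates the conclusion of Bramantip, Fesapo, and Camenop, respectively.

Suppose that $p(E|F)>0$ validates all three. Then every refuting order has $p(E|F)=0$. The three events $\overline XZ$ cover $H\wedge\overline{SMP}$, so every constituent outside $SMP$ is the first element of some refuting order. It follows that $EF\subseteq SMP$.

Since the premises are g-coherent, there is a constituent $C\subseteq EF$. If a constituent $C'\subseteq H\wedge\overline{SMP}$ were outside $F$, an order beginning with $C',C$ would be refuting and would give $p(E|F)=1$. Hence $H\wedge\overline{SMP}\subseteq F$.

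Now take a coherent assessment with $p(M|P)=0$, as in the major premise of Fesapo. Apply Theorem 1 to $(M|P,\,E|F)$. We get a probability $\mu$ with $\mu(P\vee F)=1$ and $\mu(SMP)=0$. Since $P\overline F\subseteq SMP$, we have $\mu(F)=1$. Therefore $p(E|F)=\mu(EF)=0$. So the premises of Fesapo are not g-coherent with $p(E|F)>0$, a contradiction. ∎

## 6. Reduction of Figures I, II, and III.

Each of the first three figures consists of a route $W\to A\to K$ and an arrow $W\to K$. With $x_1=p(A|W)$, $x_2=p(K|A)$, and $y=p(K|W)$, condition (4) becomes
$$(1-t+tx_1)\,x_2\leq1-t(1-y),\qquad (1-t+tx_1)(1-x_2)\leq1-ty.\tag{9}$$
The figures differ only in the variable which is regarded as unknown.

| Figure | $(W,A,K)$ | Unknown | Rule in [12] |
|---|---|---|---|
| I | $(S,M,P)$ | $y$ | Theorem 5 |
| II | $(S,P,M)$ | $x_1$ | Theorem 7 |
| III | $(M,S,P)$ | $x_2$ | Theorem 9 |

For example, solving (9) for $x_2$ when $1-t+tx_1>0$ gives
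$$\frac{t(x_1+y-1)}{1-t+tx_1}\leq x_2\leq\frac{1-t+ty}{1-t+tx_1},$$
which, intersected with $[0,1]$, is the rule of Figure III. Each of the three rules lists all sections of the region (9) in one direction, and so determines the other two. This answers the question on reduction raised in [12, Section 8.2].

## 7. Generalized quantifiers.

A generalized quantifier can be interpreted by a set of admissible values, for instance *Most* by $(\tfrac12,1]$ (cf. [11, 12]). Suppose that the premises of a figure are g-coherent with the import on $W$. The inference is then valid if and only if $W$ excludes every assessment which satisfies the premises and violates the conclusion. Thus Proposition 4 decides validity for arbitrary quantifiers. In particular, a nontrivial conclusion requires every premise whose subject is not $W$ to be universal.

A quantitative import removes this restriction, as the following examples show.

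**Example 2.** Let $m\geq2$ premises form a route from $S$ to $P$, each with probability at least $c$, and let $p(S|H)\geq t>0$. By (8) and Theorem 5, the best lower bound on the conclusion is
$$\max\Big\{0,\ c^m-\frac{1-t}{t}\,(1-c^{m-1})\Big\}.$$

**Example 3.** In Figure IV, assume $p(M|P)\geq0.9$, $p(S|M)\geq0.9$, and $p(P|H)\geq\tfrac12$. By Theorem 5, $\Sigma=[\tfrac{71}{171},1]$.

Theorem 2 also allows several syllogisms with the same conclusion to be used jointly. This can be stronger than intersecting their separate intervals.

**Example 4.** Let $p(M_1|S)=p(M_2|S)=1$, $p(P|M_1)=\tfrac34$, $p(P|M_2)=\tfrac25$, and $p(S|S\vee M_1\vee M_2)=\tfrac12$. Then $p(S|S\vee M_i)\geq\tfrac12$, and the two syllogisms of Figure I separately give $[\tfrac12,1]$ and $[0,\tfrac45]$.

Now apply Theorem 2, with the conclusion as a third route. Its inequalities reduce to
$$\tfrac38-\tfrac14\beta\ \leq\ \tfrac12z\ \leq\ \tfrac25-\tfrac25\beta$$
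for some $\beta\in[0,\tfrac12]$. This forces $\beta\leq\tfrac16$. The exact interval is therefore $[\tfrac23,\tfrac45]$, which is smaller than the intersection $[\tfrac12,\tfrac45]$.

## 8. Concluding remarks.

We have described the coherent assessments for all figures with at least three logically independent terms and an import on one subject. A lower bound on the import constrains the assessment only if the figure is a directed cycle, or if the import is placed on its only source. The first case contains Figure IV, and the second contains Figures I–III. Every traditionally valid polysyllogism is validated by the import on exactly one of its terms. In Figure IV this term depends on the mood, and no common assumption $p(E|F)>0$ can replace it.

Our numerical rules cover figures and parallel routes. They do not cover arbitrary networks, for which probabilistic deduction is NP-hard in the model-theoretic setting [8]. We have also not determined the exact bounds for logically dependent terms, or for numerical imports placed on several terms at once.
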